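# Learning Linear Second-Order Recurrent Networks from the Fourth Root of the Hankel Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Precup and Rabusseau proved that a linear second-order recurrent neural network (2-RNN) with $n$ states and inputs in $\mathbb R^d$ can be recovered from $d^{2L+1}$ random examples, where $L$ is a length at which its Hankel matrix has rank $n$. In this paper, we divide the coefficient of $L$ in this exponent by four, keeping the running time polynomial in $d^L$. We first show that $nd^{L+1}$ input/output sequences give exact recovery with probability one. We then show that $\tilde O(n^{5/2}d^{L/2+1})$ sequences give recovery to accuracy $\varepsilon$, for independent inputs with arbitrary densities and bounded second moments. This bound depends on $\varepsilon$ only through $\log\log(1/\varepsilon)$. Its main ingredient is an algorithm that learns a low rank matrix from rank one measurements with no incoherence or higher moment assumption. Finally, under the Shub–Smale $\tau$-conjecture, exact learning by arithmetic operations and comparisons takes time $d^{\Omega(L)}$.

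## 1 Introduction

Sequences of real vectors arise in control, signal processing and time series analysis, and few models for them come with learning guarantees. Linear 2-RNN are an exception. They extend weighted finite automata to continuous inputs and inherit the spectral learning method (Rabusseau et al., 2019; Li et al., 2020).

The main theorem of Li et al. (2020, Theorem 5) assumes that the prefixes and suffixes of length $L$ give a Hankel matrix of rank $n$. It states that $d^l$ noiseless Gaussian examples of each length $l\in\{L,2L,2L+1\}$ suffice to recover the network exactly, with probability one. Its proof covers any input density. This is one example per entry of a Hankel tensor, although the network has only about $dn^2$ parameters. The gap can be exponential, since a delay line with $n$ states forces $L\ge n-1$. Li et al. left open whether low rank structure yields a better guarantee.

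In this work, we halve the exponent twice. The first saving comes from the intermediate outputs. Li et al. point out that their three datasets can be cut from one set of input/output sequences, which we call *trajectories*. We use the outputs that this discards to compress prefixes as learning proceeds. The second saving comes from low rank matrix recovery. The measurement vectors here are long Kronecker products with very heavy tails, so we develop a recovery algorithm that is insensitive to tails.

**Summary of contributions.** The bounds compare as follows.

| | Data | Examples | Recovery |
|---|---|---|---|
| Li et al. (2020) | three lengths, or trajectories | $d^{2L+1}$ | exact, probability one |
| Theorem 1 | trajectories | $nd^{L+1}$ | exact, probability one |
| Theorem 3(a) | trajectories | $\tilde O(n^{5/2}d^{L/2+1})$ | accuracy $\varepsilon$, probability $1-\delta$ |
| Theorem 3(b) | three lengths | $\tilde O(n^2d^{L+1})$ | accuracy $\varepsilon$, probability $1-\delta$ |

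The rank assumption forces $n\le d^L$, so Theorem 1 is never worse than the earlier bound. The gains are largest when $n\ll d^L$. For rational weights, Theorem 3 also gives exact recovery. It rests on a *distribution-free low rank recovery theorem* (Section 4). We complement these results with a *conditional lower bound on running time* (Section 6).

**Related work.** A number of generic examples close to the parameter count determines a low rank tensor (Gesmundo et al., 2025), but that argument gives no efficient algorithm. The finite sample analysis of partially observed bilinear systems by Sattar et al. (2025) estimates all of the exponentially many Markov-like parameters. Chen and Meka (2020) learn polynomials of few relevant directions. For fixed $n$ and $L$, their dependence on $d$ is better than ours. However, they need Gaussian inputs and a non-degeneracy condition, their constant is not explicit, and they gain nothing when all directions are relevant.

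Recovery from rank one measurements is well understood for sub-Gaussian vectors (Cai and Zhang, 2015). Small-ball bounds for Kronecker products deteriorate exponentially with the number of factors (see Camaño et al., 2025). The work closest to Section 4 is that of Kelner et al. (2023), who complete most rows and columns of an arbitrary low rank matrix from random entries, with a better dependence on the rank than ours. We borrow their idea of alternating gradient steps with the removal of rows and columns. In our setting a row may never be seen twice, so rows cannot be tested individually. Our filter instead adapts the dimension halving of Lai et al. (2016).

Representing a state by its predictions goes back to Littman et al. (2001), and sequential compression is used in the tomography of matrix product states (Cramer et al., 2010). We reuse examples by the random rounding of Saks and Zhou (1999). The lower bound uses the generic path method of Shub and Smale (1995) and Kronecker substitution.

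## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\otimes$ for the Kronecker product. The expectation of $X$ restricted to an event $A$ is $\mathbb E[X;A]$. Constants denoted $C$, $C_0$ or $O(\cdot)$ are absolute. Running times count real arithmetic operations, with the singular value decomposition treated as a polynomial time primitive. We assume $d\ge2$ and $L\ge1$.

### 2.1 Linear 2-RNN and Hankel Tensors

A linear 2-RNN consists of a row vector $\alpha\in\mathbb R^n$, matrices $\mathbf A_1,\dots,\mathbf A_d\in\mathbb R^{n\times n}$ and $\Omega\in\mathbb R^{p\times n}$. With $\mathbf A(x)=\sum_c x_c\mathbf A_c$, its states and outputs are
$$h_t=\alpha\mathbf A(x_1)\cdots\mathbf A(x_t),\qquad y_t=f(x_1,\dots,x_t)=\Omega h_t^\top .$$
A *trajectory* of length $T$ lists $x_1,\dots,x_T$ and $y_1,\dots,y_T$.

For a word $w\in[d]^k$, put $\mathbf A_w=\mathbf A_{w_1}\cdots\mathbf A_{w_k}$ and $e_w=e_{w_1}\otimes\cdots\otimes e_{w_k}$. The Hankel tensor $\mathcal H^{(l)}$ lists $f(e_{w_1},\dots,e_{w_l})$ for $w\in[d]^l$. By multilinearity, $y_l$ is its contraction with $x_1\otimes\cdots\otimes x_l$.

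Let $\mathbf F_k\in\mathbb R^{d^k\times n}$ have rows $\alpha\mathbf A_w$, $w\in[d]^k$. Let $\mathbf B_j\in\mathbb R^{n\times d^jp}$ have blocks $\mathbf A_w\Omega^\top$, $w\in[d]^j$. Then $\mathbf H_{k,j}=\mathbf F_k\mathbf B_j$ is a matricization of $\mathcal H^{(k+j)}$. The assumption of Li et al. is
$$\operatorname{rank}\mathbf H_{L,L}=n.\tag{R}$$

### 2.2 Matrix Concentration

We use the matrix Bernstein inequality in the following form (Tropp, 2015, Corollary 6.2.1). Let $\mathbf X$ be a random matrix with at most $D$ rows and columns, with $\|\mathbf X\|\le\beta$ and $\|\mathbb E\mathbf X\mathbf X^\top\|,\|\mathbb E\mathbf X^\top\mathbf X\|\le\nu$. The mean $\bar{\mathbf X}$ of $m$ independent copies satisfies
$$\mathbb P(\|\bar{\mathbf X}-\mathbb E\mathbf X\|\ge t)\le2D\exp\Big(-\frac{mt^2/2}{\nu+2\beta t/3}\Big).\tag{1}$$

## 3 Exact Learning from Trajectories

In this section, we obtain the first saving by linear algebra alone. Call a network *$L$-observable* if $\mathbf O=[\mathbf B_1\cdots\mathbf B_L]$ has rank $n$. Call it *$L'$-reachable* if the rows of $\mathbf F_1,\dots,\mathbf F_{L'}$ span $\mathbb R^n$. Condition (R) implies both, with $L'=L$.

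The vector $h_t\mathbf O$ lists the outputs that would follow each word of length $1,\dots,L$, and it determines $h_t$. Once it is known on every trajectory, each of the next $L+1$ outputs is a linear function on a space of dimension at most $nd^{L+1}$. Fitting these functions reveals $h_{t+1}\mathbf O$.

**Algorithm 1.** *Input:* $N$ trajectories of length $L+L'+1$. Each equation below is imposed on all trajectories.

1. For $j\in[L]$, find a linear map $g_j$ with $g_j(x_1\otimes\cdots\otimes x_j)=y_j$. Set $s_0=(g_{|w|}(e_w))_{1\le|w|\le L}$.
2. For $t=0,\dots,L'$, find new linear maps $g_j$, $j\in[L]$, with
$$g_j(s_t\otimes x_{t+1}\otimes\cdots\otimes x_{t+j+1})=y_{t+j+1}.$$
On each trajectory, set $s_{t+1}=(g_{|w|}(s_t\otimes x_{t+1}\otimes e_w))_{1\le|w|\le L}$.
3. Write all the $s_t$ as row vectors in a basis of their span. Return the initial state $s_0$ and the solution of $s_{t+1}=s_t\hat{\mathbf A}(x_{t+1})$, $y_t=\hat\Omega s_t^\top$, for $1\le t\le L'$.

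**Theorem 1.** *Let $f$ be computed by an $L$-observable, $L'$-reachable linear 2-RNN with $n$ states. Suppose the inputs of the trajectories have a joint density and $N\ge nd^{L+1}$. With probability one, Algorithm 1 returns a linear 2-RNN with $n$ states computing $f$. Its running time is polynomial in $N$, $L'$ and $p$.*

*Proof.* Let $\mathcal R_t$ be the row space of $\mathbf F_t$. Fix $0\le t\le L'$ and $0\le j\le L+1$. As the inputs vary, the vectors $h_t\otimes x_{t+1}\otimes\cdots\otimes x_{t+j}$ span $\mathcal R_t\otimes(\mathbb R^d)^{\otimes j}$, which has dimension at most $N$. So some choice of $N$ trajectories spans this space, and a corresponding minor is a nonzero polynomial in the inputs. Almost surely, the observed trajectories therefore span it for all such $t$ and $j$.

We show by induction that $s_t=h_t\mathbf O$. Since $\alpha\ne0$, the spanning property at $t=0$ shows that the maps of step 1 are unique, which gives $s_0=\alpha\mathbf O$.

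Suppose the claim holds at time $t$. The map $h\mapsto h\mathbf O$ is injective, so the true output is a linear function of $s_t\otimes x_{t+1}\otimes\cdots\otimes x_{t+j+1}$. The system in step 2 is thus solvable. Every solution agrees with the true function on $(\mathcal R_t\mathbf O)\otimes(\mathbb R^d)^{\otimes(j+1)}$. This space contains $s_t\otimes x_{t+1}\otimes e_w$ for $|w|=j$, so $s_{t+1}=h_{t+1}\mathbf O$.

By reachability, the observed $h_t$ with $1\le t\le L'$ span $\mathbb R^n$, and the observed $h_t\otimes x_{t+1}$ span $\mathbb R^n\otimes\mathbb R^d$. Step 3 therefore has a unique solution, which is the target in another basis. All systems have size polynomial in $N$, $L'$ and $p$. ∎

The sample size does not depend on $L'$. If the output on the empty sequence is also recorded, the empty word may be allowed throughout, with the same proof. Every minimal network then qualifies for some $L,L'\le n-1$.

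## 4 Low Rank Recovery from Arbitrary Independent Vectors

In this section, $u$ and $v$ are independent random vectors of dimensions at most $D$, where $D\ge2$. We observe independent copies of $(u,v,y)$, where
$$y=u^\top\mathbf Mv+\xi,\quad\operatorname{rank}\mathbf M\le n,\quad\|\mathbf M\|_F\le1,\quad\mathbb Euu^\top\preceq\mathbf I,\quad\mathbb Evv^\top\preceq\mathbf I,\quad\mathbb E\xi^2\le\sigma^2.\tag{2}$$
The distributions are unknown, and $\xi$ may depend on $(u,v)$. For sets $U,V$, we write $U$ and $U\times V$ for the events $u\in U$ and $(u,v)\in U\times V$.

The obstacle is that rare values of $u$ may carry almost all the variance in an unknown direction. We first show how to remove such values.

### 4.1 Filtering Heavy Directions

**Lemma 1.** *Let $\lambda=\lfloor\log_2D\rfloor+1$, $b\ge1$ and $\gamma,\delta'\in(0,1)$. Let $U,V$ be known sets and $z$ an observable variable with*
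$$\mathbb E[uu^\top;U]\preceq\mathbf I,\qquad|z|\le b,\qquad\mathbb E[z^2;U\times V]\le4.$$
*From $\lambda$ fresh batches of $Cb^2D\log(D/\delta')$ examples, one can find $U'\subseteq U$, cut out by $\lambda$ quadratic inequalities, such that with probability at least $1-\lambda\delta'$,*
$$\mathbb P(U\setminus U')\le\lambda\gamma,\qquad\|u\|^2\le D/\gamma\text{ on }U',\qquad\mathbb E[z^2uu^\top;U'\times V]\preceq\frac{30\lambda}\gamma\mathbf I.$$

*Proof.* Let $W_0$ be the whole space and $U_{-1}=U$. For $j=0,\dots,\lambda-1$, let $\mathbf P_j$ be the orthogonal projection onto $W_j$, put $D_j=\dim W_j$, and set
$$U_j=\{u\in U_{j-1}:\|\mathbf P_ju\|^2\le D_j/\gamma\}.$$
By Markov's inequality, this removes probability at most $\gamma$. On $W_j$, define
$$\mathbf S_j=\mathbb E[z^2\mathbf P_juu^\top\mathbf P_j;U_j\times V]+\mathbf I/\gamma,$$
which has trace at most $5D_j/\gamma$. Let $\hat{\mathbf S}_j$ be its empirical version on a fresh batch. Let $W_{j+1}$ be spanned by the top $\lfloor D_j/2\rfloor$ eigenvectors of $\hat{\mathbf S}_j$. Finally, put $U'=U_{\lambda-1}$.

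After multiplication on both sides by $\mathbf S_j^{-1/2}$, the summands of $\hat{\mathbf S}_j$ are positive semidefinite, with mean $\mathbf I$ and norm at most $b^2D+1$. By (1), $\frac12\mathbf S_j\preceq\hat{\mathbf S}_j\preceq\frac32\mathbf S_j$ with probability at least $1-\delta'$.

The trace bound then shows that the eigenvalues of $\hat{\mathbf S}_j$ on $W_j\cap W_{j+1}^\perp$ are at most $15/\gamma$. For $w$ in this subspace, we get $\mathbb E[z^2\langle w,u\rangle^2;U'\times V]\le30\|w\|^2/\gamma$. Since $W_\lambda=0$, these $\lambda$ subspaces form an orthogonal decomposition of the space. Cauchy–Schwarz gives the last claim. ∎

### 4.2 Halving the Error

Even after filtering, a large error can remain on a block of rare $u$ and rare $v$ that is never sampled. Our analysis tracks such a block without the algorithm knowing it.

**Theorem 2.** *Assume (2). Let $K\ge1$ be an integer, let $\zeta,\delta\in(0,1)$, and suppose $\sigma\le2^{-K}/(50\sqrt D)$. From*
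$$N=O\big(n^2D\,K^7\zeta^{-2}\log^5D\,\log(DK/\delta)\big)$$
*examples, in time polynomial in $N$, one can compute $\hat{\mathbf M}$ with the following property. With probability at least $1-\delta$, there are sets $U,V$ with*
$$\mathbb P(U\times V)\ge1-\zeta,\qquad\mathbb E\big[(u^\top(\mathbf M-\hat{\mathbf M})v)^2;U\times V\big]\le4^{-K}.$$

*Proof.* With $\lambda$ as in Lemma 1, set
$$\eta=\frac1{50},\quad\gamma=\frac\zeta{4K\lambda},\quad R=\frac{62\lambda}\gamma,\quad r=n(K+1),\quad b=\frac{KrR}{\eta^3},\quad\mu=\frac\eta{Kb}=\frac{rR}{\eta^2b^2}.$$
Start with $\hat{\mathbf M}=0$ and with $U,V$ equal to the whole spaces. Each estimate below uses a fresh batch of $Cb^2D\log(DK/\delta)$ examples. Round $k=0,\dots,K-1$ is as follows.

1. Let $z$ be $2^k(y-u^\top\hat{\mathbf M}v)$ clipped to $[-b,b]$. Apply Lemma 1 to $u$ and to $v$, obtaining $U'$ and $V'$.
2. Let $\Sigma$ be $\eta^2\mathbf I$ plus the empirical version of $\mathbb E[uu^\top;U']$. Define $\Sigma'$ likewise for $v$. Change coordinates to $\Sigma^{-1/2}u$ and $\Sigma'^{-1/2}v$, transforming all sets and bilinear forms accordingly.
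3. Let $\hat{\mathbf G}$ be the empirical version of $\mathbf G=\mathbb E[z\,uv^\top;U'\times V']$. Let $\mathbf P$ be the orthogonal projection onto the column space of $\hat{\mathbf M}$. Let $\Delta$ be $\mathbf P\hat{\mathbf G}$ plus the best rank $n$ approximation of $(\mathbf I-\mathbf P)\hat{\mathbf G}$.
4. Replace $(\hat{\mathbf M},U,V)$ by $(\hat{\mathbf M}+2^{-k}\Delta,U',V')$.

At the end, return $\hat{\mathbf M}$ in the original coordinates. There are $O(K\lambda)$ batches and $b=O(nK^3\lambda^2/\zeta)$, which gives the stated $N$. For large $C$, a union bound makes all applications of (1) succeed with probability at least $1-\delta$.

*The invariant.* Write $\mathbf E=2^k(\mathbf M-\hat{\mathbf M})$. We show that at the start of round $k$, $\operatorname{rank}\hat{\mathbf M}\le kn$ and there is $U^\circ\subseteq U$ such that, in the current coordinates,
$$\mathbb P(u\notin U)\le k\lambda\gamma,\quad\mathbb P(U\setminus U^\circ)\le k\mu,\quad\mathbb E[uu^\top;U]\preceq\mathbf I,\quad\mathbb E[\|\mathbf E^\top u\|^2;U^\circ]\le1.\tag{3}$$
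The same holds for $v$, $V$, a set $V^\circ\subseteq V$ and $\|\mathbf Ev\|^2$. Each estimate below has such a mirror image, which we use freely. For $k=0$, the invariant follows from (2).

*The filter applies.* Let $h=u^\top\mathbf Ev$ and let $\bar h$ be $h$ clipped to $[-b,b]$. Then $\mathbb E(z-\bar h)^2\le\eta^2/D$. Cover $U\times V$ by $U\times V^\circ$, $U^\circ\times V$ and the remaining block. By independence and (3),
$$\mathbb E[\bar h^2;U\times V]\le2+(K\mu b)^2=2+\eta^2.$$
Hence $\mathbb E[z^2;U\times V]\le4$. Lemma 1 and $\bar h^2\le2z^2+2(z-\bar h)^2$ give
$$\mathbb E[\bar h^2uu^\top;U'\times V]\preceq R\,\mathbf I.\tag{4}$$

*Clipping loses little outside a small block.* Let $\ell(u)$ be the squared norm of the projection of $u$ onto the column space of $\mathbf E$. This space has dimension at most $r$, and $h^2\le\ell(u)\|\mathbf Ev\|^2$. Put
$$\kappa(v)=\mathbb E_u[\ell(u);\,u\in U',\,|h|>b],\qquad V^\bullet=\{v\in V^\circ\cap V':\kappa(v)\le\eta^2\},$$
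and define $U^\bullet$ symmetrically. By (4), $\mathbb E[\kappa;V]\le rR/b^2=\eta^2\mu$. Thus $\mathbb P(V'\setminus V^\bullet)\le(k+1)\mu$. Also,
$$\mathbb E[h^2;\,U'\times V^\bullet,\,|h|>b]\le\mathbb E[\kappa(v)\|\mathbf Ev\|^2;V^\bullet]\le\eta^2.\tag{5}$$

*The error beside the block is small.* We claim that
$$\mathbb E[h^2;(U'\setminus U^\bullet)\times V^\bullet]\le3\eta^2.\tag{6}$$
By (3), $\rho(u)=\mathbb E_v[h^2;V^\circ]$ is a positive semidefinite quadratic form of trace at most one. Split the event in (6) into three parts.

- The part where $|h|>b$ contributes at most $\eta^2$, by (5).
- The part where $|h|\le b$ and $\rho(u)>R/\eta^2$ contributes at most $(\eta^2/R)\,\mathbb E[\bar h^2\rho;U'\times V]\le\eta^2$, by (4).
- The rest has $\rho(u)\le R/\eta^2$ and contributes at most $K\mu R/\eta^2\le\eta^2$.

This proves (6). The block $(U'\setminus U^\bullet)\times(V'\setminus V^\bullet)$ contributes at most $(K\mu b)^2=\eta^2$ to $\mathbb E\bar h^2$. Together with (5), (6) and its mirror image, this gives
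$$\big\|z\mathbf 1_{U'\times V'}-h\mathbf 1_{U^\bullet\times V^\bullet}\big\|_{L^2}\le\eta+\sqrt8\,\eta\le4\eta.\tag{7}$$

*The change of coordinates.* By (1) with $\beta=\nu=D/\gamma$ and $t=\eta^2$,
$$0\preceq\Sigma-\mathbb E[uu^\top;U']\preceq2\eta^2\mathbf I.$$
Let $\mathbf C=\mathbb E[uu^\top;U^\bullet]$ and $\mathbf C'=\mathbb E[vv^\top;V^\bullet]$. By (6) and (3),
$$\operatorname{tr}\big(\mathbf E^\top(\Sigma-\mathbf C)\mathbf E\mathbf C'\big)\le3\eta^2+2\eta^2.$$
From now on, all matrices are written in the new coordinates. Then $\mathbf C\preceq\mathbb E[uu^\top;U']\preceq\mathbf I$, and
$$\|(\mathbf I-\mathbf C)^{1/2}\mathbf E\mathbf C'^{1/2}\|_F\le3\eta,\qquad\|\mathbf C^{1/2}\mathbf E(\mathbf I-\mathbf C')^{1/2}\|_F\le3\eta.\tag{8}$$

*The gradient step.* Every matrix $\mathbf X$ satisfies $\mathbb E[(u^\top\mathbf Xv)^2;U'\times V']\le\|\mathbf X\|_F^2$. Since $\mathbb E[h\,uv^\top;U^\bullet\times V^\bullet]=\mathbf C\mathbf E\mathbf C'$, Cauchy–Schwarz and (7) give
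$$\|\mathbf G-\mathbf C\mathbf E\mathbf C'\|_F\le4\eta.$$
Because $\Sigma,\Sigma'\succeq\eta^2\mathbf I$, Lemma 1 lets us apply (1) to $\hat{\mathbf G}$ with $\beta=bD/(\gamma\eta^2)$ and $\nu=RD/(\gamma\eta^4)$. As $r\nu+\sqrt r\beta=O(b^2D)$, we obtain $\|\hat{\mathbf G}-\mathbf G\|\le\eta/\sqrt r$.

The matrix $\Delta$ minimizes $\|\hat{\mathbf G}-\mathbf X\|_F$ subject to $\operatorname{rank}((\mathbf I-\mathbf P)\mathbf X)\le n$. The matrix $\mathbf X_0=\mathbf E\mathbf C'$ is feasible, since $(\mathbf I-\mathbf P)\hat{\mathbf M}=0$. By (8), it lies within $3\eta$ of $\mathbf C\mathbf E\mathbf C'$, hence within $7\eta$ of $\mathbf G$. Moreover, $\operatorname{rank}(\Delta-\mathbf X_0)\le kn+2n\le r$. Optimality now gives
$$\|\Delta-\mathbf X_0\|_F^2\le2\langle\hat{\mathbf G}-\mathbf X_0,\Delta-\mathbf X_0\rangle\le2(7\eta+\eta)\|\Delta-\mathbf X_0\|_F.$$
Thus $\|\Delta-\mathbf C\mathbf E\mathbf C'\|_F\le19\eta$.

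Finally, $\mathbf E-\mathbf C\mathbf E\mathbf C'=(\mathbf I-\mathbf C)\mathbf E+\mathbf C\mathbf E(\mathbf I-\mathbf C')$. By (8),
$$\|(\mathbf E-\Delta)\mathbf C'^{1/2}\|_F\le6\eta+19\eta=\tfrac12,$$
and symmetrically $\|\mathbf C^{1/2}(\mathbf E-\Delta)\|_F\le\frac12$. The next error matrix is $2(\mathbf E-\Delta)$, and the rank of $\hat{\mathbf M}$ grows by at most $n$. So the invariant holds for $k+1$, with $U^\bullet,V^\bullet$ in place of $U^\circ,V^\circ$.

After $K$ rounds, (3) gives the error bound on $U\times V^\circ$. The complement of this set has probability at most $2K\lambda\gamma+K\mu\le\zeta$. ∎

### 4.3 Reusing the Examples

A very weak anti-concentration property turns Theorem 2 into recovery of $\mathbf M$. Random rounding then lets the same examples serve many times.

**Corollary 1.** *Assume (2), and suppose that for some $\vartheta\in(0,1]$, every matrix $\mathbf X$ satisfies $\mathbb P(|u^\top\mathbf Xv|\ge\vartheta\|\mathbf X\|_F)\ge\frac12$. Let $J\ge1$ be an integer and $\Lambda_0=\log(DJ/(\vartheta\delta))$. If $\sigma\le2^{-J}e^{-C_0\Lambda_0}$, then $O(n^2D\Lambda_0^{13})$ examples suffice to compute $\hat{\mathbf M}$ with $\|\hat{\mathbf M}-\mathbf M\|_F\le2^{-J}$, with probability at least $1-\delta$. The time is polynomial in the sample size and $J$.*

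*Proof.* Take $\zeta=\frac14$ in Theorem 2. Its product set meets the anti-concentration event in probability at least $\frac14$, so the Frobenius error is at most $2^{1-K}/\vartheta$. Choose $K=O(\Lambda_0)$ to make this at most $\varepsilon_0=\delta/(16JD^3)$.

For $j\in[J]$, draw a uniformly shifted grid in $\mathbb R$ of mesh $2^{-j-1}/D$. Let $\mathcal Q_j$ round every entry down to this grid and then take a best rank $n$ approximation, with a fixed rule for ties. Put $\mathbf M_0=0$ and $\mathbf M_j=\mathcal Q_j(\mathbf M)$. Then $\|\mathbf M-\mathbf M_j\|_F\le2^{-j}$, and these matrices are independent of the examples.

For each $j<J$, apply Theorem 2 on the same examples to $2^j(\mathbf M-\mathbf M_j)$, with rank bound $2n$ and failure probability $\delta/(2J)$. The noise condition holds for large $C_0$. We obtain $\tilde{\mathbf M}_j$ within $2^{-j}\varepsilon_0$ of $\mathbf M$.

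Now $\mathcal Q_{j+1}(\tilde{\mathbf M}_j)=\mathbf M_{j+1}$, unless an entry of $\mathbf M$ is within $2^{-j}\varepsilon_0$ of grid $j+1$. That has probability at most $8D^3\varepsilon_0=\delta/(2J)$. With probability at least $1-\delta$, we can therefore compute $\mathbf M_1,\dots,\mathbf M_J$ in turn. Return $\mathbf M_J$. ∎

## 5 Spectral Learning with a Quarter of the Exponent

In this section, we combine the two savings. Let $T=2L+1$. The examples are independent and identically distributed within each dataset. We assume that $x_1,\dots,x_T$ are independent and that, for some $\theta\in(0,1]$,
$$\mathbb Ex_tx_t^\top\preceq\mathbf I,\qquad\mathbb P(|\langle w,x_t\rangle|<\theta)\le\frac1{2T}\quad\text{for all unit vectors }w.\tag{9}$$
Standard Gaussian inputs satisfy (9) with $\theta=1/(2T)$. By compactness of the sphere, any densities with finite second moments satisfy it for some $\theta$, after rescaling.

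Dividing the outputs by a known bound, we also assume $\|\mathcal H^{(l)}\|_F\le1$ for $L\le l\le T$. Let $s$ be the $n$th singular value of $\mathbf H_{L,L}$.

**Theorem 3.** *Assume (R) and (9). Let $0<\varepsilon\le s/4$, $\delta\in(0,1)$ and*
$$\Lambda=L\log(d/\theta)+\log(p/\delta)+\log\log(1/\varepsilon).$$
*Suppose we are given $n,L,\theta,\varepsilon,\delta$ and either*

*(a) $Cn^{5/2}d^{L/2+1}\Lambda^{14}$ trajectories of length $T$, or*

*(b) $Cn^2d^{\lceil l/2\rceil}\Lambda^{13}$ sequences of each length $l\in\{L,2L,2L+1\}$, with their final outputs only.*

*There is an algorithm that, with probability at least $1-\delta$, estimates $\mathcal H^{(L)}$, $\mathcal H^{(2L)}$ and $\mathcal H^{(2L+1)}$ to Frobenius error $\varepsilon$. It returns a linear 2-RNN whose initial vector, transition tensor and output matrix are each within $4\varepsilon/s^2$, in Frobenius norm, of those of a network computing $f$. Its running time is polynomial in $d^L$, $p$, $\Lambda$ and $\log(1/\varepsilon)$.*

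*Proof. Anti-concentration.* Contracting the first mode of a tensor $\mathcal X$ with $x_1$ leaves a tensor of norm at least $|\langle w,x_1\rangle|\|\mathcal X\|_F/\sqrt d$, where $w$ is a top singular vector of that mode. Repeat this for each mode, conditionally on the earlier inputs. By (9) and a union bound, every $\mathcal X$ of order $l\le T$ satisfies
$$\mathbb P\big(|\langle\mathcal X,x_1\otimes\cdots\otimes x_l\rangle|\ge\vartheta\|\mathcal X\|_F\big)\ge\tfrac12,\qquad\vartheta=(\theta/\sqrt d)^T.\tag{10}$$
Let $J=\lceil\log_2(1/\varepsilon)+C_1\Lambda\rceil$ for a large absolute constant $C_1$. We apply Corollary 1 to each output coordinate, with failure probability $\delta/(pT)$ and precision parameter at most $TJ$. In every application, $\Lambda_0=O(\Lambda)+\log C_1$.

*Case (b).* Let $u$ be the Kronecker product of the first $\lfloor l/2\rfloor$ inputs and $v$ that of the others. Then (2) holds with $D=d^{\lceil l/2\rceil}$ and $\sigma=0$. Corollary 1 and (10) give error $\sqrt p\,2^{-J}\le\varepsilon$.

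*Case (a).* We treat $l=L,\dots,T$ in order, using fresh trajectories for each length. With $J_l=(T-l+1)J$, we show that
$$\|\hat{\mathcal H}^{(l)}-\mathcal H^{(l)}\|_F\le2\sqrt p\,2^{-J_l}\le\varepsilon.\tag{11}$$

For $l\le L+1$, put $k=0$, $\mathbf Q=1$ and $\sigma=0$. Otherwise put $k=l-L-1$. Let the columns of $\mathbf Q$ be the top $\min(n,d^k)$ left singular vectors of $\hat{\mathbf H}_{k,L}$, the matricization of $\hat{\mathcal H}^{(l-1)}$. Since $\mathbf H_{k,L}$ has rank at most $n$,
$$\|(\mathbf I-\mathbf Q\mathbf Q^\top)\mathbf H_{k,L}\|_F\le2\|\hat{\mathbf H}_{k,L}-\mathbf H_{k,L}\|_F.$$
By (R), the matrix $\Gamma=\mathbf H_{L,L}^\dagger\mathbf H_{L,L+1}$ equals $\mathbf B_L^\dagger\mathbf B_{L+1}$. Hence $\mathbf H_{k,L+1}=\mathbf H_{k,L}\Gamma$ and $\|\Gamma\|\le1/s$. Using (11) for $l-1$ and $\varepsilon\le s/4$,
$$\sigma:=\|(\mathbf I-\mathbf Q\mathbf Q^\top)\mathbf H_{k,L+1}\|_F\le\frac{4\sqrt p}s\,2^{-J-J_l}\le\sqrt p\,2^{-C_1\Lambda}\,2^{-J_l}.\tag{12}$$

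Let $D=\sqrt n\,d^{L/2+1}$, and let $j\le l-k$ be the largest integer with $d^j\le D$. Define
$$u=\mathbf Q^\top(x_1\otimes\cdots\otimes x_k)\otimes x_{k+1}\otimes\cdots\otimes x_{l-j},\qquad v=x_{l-j+1}\otimes\cdots\otimes x_l.$$
If $j=l-k$, the dimension of $u$ is at most $n\le D$, since $n\le d^L$. Otherwise it is at most $nd^{L+1-j}<nd^{L+2}/D=D$. The vectors $u$ and $v$ are independent, with second moments at most $\mathbf I$. They inherit (10), because $\mathbf Q$ has orthonormal columns.

Each coordinate of $y_l$ equals $u^\top\mathbf Mv+\xi$, where $\mathbf M$ is a reshaping of the corresponding part of $\mathbf Q^\top\mathbf H_{k,l-k}$ and $\mathbb E\xi^2\le\sigma^2$. We have $\|\mathbf M\|_F\le1$. The matrix $\mathbf M$ factors through the state at time $l-j$, so its rank is at most $n$.

For large $C_1$, (12) is the noise condition of Corollary 1 with precision parameter $J_l$. Apply the corollary and multiply the reshaped estimate by $\mathbf Q$. The error is at most $\sqrt p\,2^{-J_l}+\sigma$, which proves (11). The $L+2$ lengths use $O(Ln^2D\Lambda^{13})$ trajectories in total.

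*The spectral step.* We finish with the formulas of Li et al. (2020, Theorem 4). Let $\mathbf U,\mathbf V$ hold the top $n$ left and right singular vectors of $\hat{\mathbf H}_{L,L}$, and put $\hat{\mathbf W}=\mathbf U^\top\hat{\mathbf H}_{L,L}\mathbf V$. The matrices $\mathbf H^c=\mathbf F_L\mathbf A_c\mathbf B_L$ are slices of $\mathcal H^{(T)}$. Return
$$\hat\alpha=\hat{\mathbf H}_{0,L}\mathbf V\hat{\mathbf W}^{-1},\qquad\hat{\mathbf A}_c=\mathbf U^\top\hat{\mathbf H}^c\mathbf V\hat{\mathbf W}^{-1},\qquad\hat\Omega^\top=\mathbf U^\top\hat{\mathbf H}_{L,0}.$$
The smallest singular values of $\hat{\mathbf W}$ and $\mathbf W=\mathbf U^\top\mathbf H_{L,L}\mathbf V$ are at least $3s/4$ and $s/2$. In particular, $\mathbf Z=\mathbf U^\top\mathbf F_L$ is invertible.

With the true tensors and the same $\mathbf U,\mathbf V$, the formulas give $\alpha\mathbf Z^{-1}$, $\mathbf Z\mathbf A_c\mathbf Z^{-1}$ and $\mathbf Z\Omega^\top$, which compute $f$. The returned parameters differ from these by at most $4\varepsilon/(3s)+8\varepsilon/(3s^2)\le4\varepsilon/s^2$. ∎

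Theorem 3 gives *exact* recovery of rational networks. Suppose all parameters of the normalized target are integer multiples of $1/q$, with $q\ge2$ known. The entries of $\mathcal H^{(l)}$ are then multiples of $q^{-l-2}$. Since $\mathbf H_{L,L}$ has a nonzero $n\times n$ minor and no singular value above one, $s\ge q^{-n(2L+2)}$. Taking $\varepsilon=q^{-n(2L+3)}/4$ and rounding the estimates recovers the three Hankel tensors, and hence $f$. The accuracy contributes only $O(\log(2nL\log_2 q))$ to $\Lambda$.

Case (b) is also stable. By Corollary 1, it tolerates independent errors in the outputs of root mean square $\varepsilon e^{-C\Lambda}$.

## 6 A Lower Bound for Exact Learning

In this section, we ask whether the running time of exact learning can be polynomial in $n$ and $d$.

An *algebraic learner of cost $\tau$* is a computation tree of depth at most $\tau$ that uses $+,-,\times,\div$, the constants $0,1$ and sign tests. It reads at most $\tau$ real numbers, consisting of trajectories of arbitrary fixed lengths and auxiliary random numbers. It outputs a linear 2-RNN with at most $\tau$ parameters. Algorithm 1 and the least-squares algorithm of Li et al. can both be implemented in this way by Gaussian elimination.

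The *$\tau$-conjecture* (Shub and Smale, 1995) asserts that, for some absolute constant $c$, a nonzero polynomial in $\mathbb Z[Y]$ computed from $1$ and $Y$ by $\tau$ ring operations has at most $(1+\tau)^c$ integer roots.

Let $d\ge3$ and index the input coordinates by $0,\dots,d-1$. Take $a_1,\dots,a_L\in\mathbb R^d$ with coordinate $0$ equal to zero. Consider the network with states $0,\dots,L$ that starts in state $0$ and outputs the weight of state $L$. Its matrix $\mathbf A(x)$ has $x_0$ at positions $(0,0)$ and $(L,L)$, has $\langle a_i,x\rangle$ at position $(i-1,i)$, and is zero elsewhere. It computes
$$f_a(x_1,\dots,x_k)=\sum_{t=0}^{k-L}\Big(\prod_{j\in[k]\setminus(t,t+L]}x_{j,0}\Big)\prod_{i=1}^L\langle a_i,x_{t+i}\rangle.\tag{13}$$
If all $a_i$ are nonzero, (R) holds with $n=L+1$. Indeed, the prefix $(e_0,\dots,e_0,a_1,\dots,a_i)$ and the suffix $(a_{i+1},\dots,a_L,e_0,\dots,e_0)$, each of length $L$, isolate state $i$.

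**Theorem 4.** *Let the inputs and auxiliary random numbers have a joint density. Suppose an algebraic learner of cost $\tau$ recovers $f_a$ exactly, with positive probability, whenever all $a_i$ are nonzero. Then some nonzero polynomial in $\mathbb Z[Y]$ with at least $(d-1)^L$ integer roots is computable by $(\tau+L)^{O(1)}$ ring operations. Under the $\tau$-conjecture, it follows that $\tau+L\ge d^{\Omega(L)}$.*

*Proof.* Append a test sequence of length $L$, and let the tree evaluate its hypothesis on it. Number the time steps of all sequences consecutively as $1,\dots,S$. Let $x$ denote all inputs and $\omega$ the auxiliary numbers. In each trajectory, the outputs before time $L$ are zero, and we treat them as constants. Let $y$ denote the other training outputs and $y^*$ the final test output.

By Fubini's theorem, the learner succeeds on a set of triples $(a,x,\omega)$ of positive Lebesgue measure. The tree is finite, so this remains true for the triples reaching some fixed leaf. Along the path to that leaf, carry numerators and denominators separately. The prediction becomes $P/Q$, where $P,Q\in\mathbb Z[x,\omega,y]$ are computed by $O(L\tau)$ ring operations and $Q\ne0$.

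The polynomial $Z_1=Qy^*-P$ is nonzero. After substituting (13) for the outputs, it vanishes on a set of positive measure, hence identically in $(a,x,\omega)$.

In (13), now replace each window product $\prod_i\langle a_i,x_{t+i}\rangle$ by a new variable $Y_t$, with $t$ in the global numbering. The map from $(Y_t)$ to $(y,y^*)$ is linear and triangular over $\mathbb Q(x)$, with nonzero diagonal. It therefore turns $Z_1$ into a nonzero integer polynomial $Z_2(x,\omega,(Y_t))$, computed by $\tau_2=(\tau+L)^{O(1)}$ operations. Specializing the identity to $a_i=e_{c_i}$ shows that $Z_2$ vanishes at
$$Y_t=\prod_{i=1}^Lx_{t+i,c_i}\quad\text{for all }t,\tag{14}$$
for every $(c_1,\dots,c_L)\in\{1,\dots,d-1\}^L$.

The degree of $Z_2$ is at most $2^{\tau_2}$, and the absolute values of its coefficients sum to at most $2^{2^{\tau_2}}$. Let $m=2^{\tau_2+1}$ and substitute
$$Y_t=Y^{m^t},\qquad x_{j,c}=2^{m^{j+cS}},\qquad\omega_i=2^{m^{i+dS}}.$$
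By repeated squaring, the resulting $Z\in\mathbb Z[Y]$ costs $(\tau+L)^{O(1)}$ operations.

Distinct monomials in the $Y_t$ become distinct powers of $Y$. Distinct monomials in $(x,\omega)$ become distinct powers of $2^m$, which exceeds the coefficient sum. So the largest term of each nonzero coefficient cannot cancel, and $Z\ne0$.

Finally, $Y=\prod_i2^{m^{i+c_iS}}$ satisfies (14), so it is a root of $Z$. These $(d-1)^L$ integers are distinct, by uniqueness of expansions in base $m$. ∎

## 7 Conclusion and Future Directions

We reduced the number of trajectories needed to learn a linear 2-RNN, in time polynomial in the Hankel size, from $d^{2L+1}$ to $nd^{L+1}$ for exact recovery and to $\tilde O(n^{5/2}d^{L/2+1})$ for recovery to any accuracy. Under the $\tau$-conjecture, the running time of the exact algorithm is optimal among algebraic learners, up to the constant in the exponent.

Several questions remain. The exponent $L/2$ matches the conjectured polynomial time threshold for noisy completion of tensors of order $L$ (Barak and Moitra, 2016), but we have not proved that it is optimal here. Theorem 4 does not cover approximate learners. The powers of $n$ and $\Lambda$ are probably not sharp, and we have not tested the algorithms numerically. It would also be useful to extend Theorem 2 to dependent vectors and to obtain optimal rates under stochastic noise.
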